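# Exact Asymptotics of Hotelling Tensor Deflation at Extensive Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze Hotelling deflation of an $n\times\cdots\times n$ tensor of order $d\ge3$ made of $r\sim\alpha n^{d-1}$ random rank-one terms and Gaussian noise. This is the largest order of rank at which the terms can be identifiable. When $\alpha$ and the noise level are below a constant, we prove that deflation runs through all $r$ components, and that its singular values, alignments and residual energy converge to the solution of two explicit differential equations. No convergence or spectral assumption is made. For $d=3$ and equal weights, the singular values obey $\lambda_k/\lambda_1\approx e^{-9k/(2n^2)}$, with a rate that depends on neither $\alpha$ nor the noise. The equations yield consistent estimators of the weights and alignments. The proof rests on a universality theorem for spiked tensors whose noise has dependent entries.

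## 1. INTRODUCTION

The accuracy of rank-one approximation in the spiked tensor model [1] is known precisely in high dimension [2, 3, 4]. For several spikes, the simplest procedure is Hotelling's deflation [5]: compute a rank-one approximation, subtract it, and repeat. For tensors this is inexact even without noise [6], and each step passes its error on to the next.

Seddik, Guillaud, Decurninge and Goulart [7] derived equations for the limiting singular values and alignments of deflation with correlated spikes. They keep the rank fixed, and assume that these quantities converge, with limiting singular values outside a spectral bulk. The related works [8, 9] also treat fixed rank. For growing rank there are error bounds. Deflation is stable for orthogonal components [10], which forces $r\le n$, and alternating rank-one updates converge locally for incoherent components when $r=o(n^{d/2})$ [11]. Counting parameters, however, allows ranks up to about $n^{d-1}/d$. We know of no previous exact analysis of deflation at that scale.

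**Contribution:** We determine the accuracy of deflation for $r\sim\alpha n^{d-1}$ independent uniform components. Their factors have correlations of order $n^{-1/2}$ only, so the fixed-rank equations would predict no interaction between steps. We show that two effects of order one appear instead. The remaining components and the past errors act together as a Gaussian noise of variance $v$. Moreover, each subtraction removes a small part of every remaining component, which shrinks their weights by a common factor $\kappa$. Theorem 3.2 gives closed equations for $(v,\kappa)$.

The approach of [7] integrates by parts in the Gaussian noise. Here the effective noise is the output of up to $r$ nonlinear steps, and there may be no Gaussian noise at all. We prove that the residual is a Lipschitz function of the data, uniformly in the number of steps. We then prove that, near a spike, any small rotation-equivariant Lipschitz noise acts as Gaussian noise (Theorem 3.8).

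## 2. NOTATION AND BACKGROUND

We set $D=n^{d-1}$ and $\eta=n^{-1/2}\log n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$, uniformly in the indices involved.

### 2.1. TENSORS AND CONTRACTIONS

**Norms:** We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the spectral norm of a tensor or linear map. Let $V=(\mathbb R^n)^{\otimes d}$ and $\mathbb S=(S^{n-1})^d\subset\mathbb R^{dn}$. For $u\in\mathbb S$, put $[u]=u^1\otimes\cdots\otimes u^d$ and $T(u)=\langle T,[u]\rangle$.

**Contractions:** The vector $T^\ell(u)$ and the matrix $T^{\ell m}(u)$ are the contractions of $T$ with $u$ on all modes except $\ell$, and except $\ell,m$, respectively. We set
$$h(T,u)=\max_{\ell\ne m}\|T^{\ell m}(u)\|.$$
This is a seminorm in $T$. It is at most $\|T\|$, and it is $d\|T\|$-Lipschitz in $u$.

**Tangent coordinates:** Define
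$$G_uT=\big(T(u),\,(T^\ell(u)-T(u)u^\ell)_{\ell\le d}\big)\in\mathbb R\times\mathbb R^{dn}.$$
Then $G_u^*G_u$ is the orthogonal projection onto the tangent space of the rank-one tensors at $[u]$.

**Local maxima:** For a radius $\rho$, let $\mathcal C(x)=\{u\in\mathbb S:|u-x|\le\rho\}$ and $\Lambda(T,x)=\max_{u\in\mathcal C(x)}T(u)$. Rotating the cap shows that $\Lambda$ is $d\|T\|$-Lipschitz in $x$.

### 2.2. CONCENTRATION BACKGROUND

Let $\xi$ consist of any number of independent uniform vectors on $S^{n-1}$ and $\mathcal N(0,1/n)$ variables. Its law has Bakry–Émery curvature at least $n-2$. This gives (C1)–(C3) for $n\ge4$ [12].

**(C1)** An $L$-Lipschitz real function satisfies $\mathbb P(|F-\mathbb EF|>Ls)\le2e^{-ns^2/4}$. Consequently, if $\mathbb P(\mathcal A)\ge1/4$, then $\operatorname{dist}(\xi,\mathcal A)\le s+3/\sqrt n$ with probability at least $1-2e^{-ns^2/4}$.

**(C2)** A vector-valued Lipschitz function satisfies $\mathbb E|F-\mathbb EF|^2\le\frac2n\mathbb E|\nabla F|^2$.

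**(C3)** If $R(\xi)\in V$ is centered and $L$-Lipschitz, there is a matrix $\Sigma(\xi)$ with $\|\Sigma\|\le2L^2$ such that
$$\mathbb E\langle R,\psi(R)\rangle=\tfrac1n\mathbb E\langle\Sigma,\nabla\psi(R)\rangle$$
for smooth Lipschitz $\psi$. In particular, $\mathbb E\Sigma=n\mathbb E[RR^\top]$. This is the usual Stein kernel (compare [13]), $\Sigma=n\int_0^\infty\nabla P_sR\,(\nabla R)^\top ds$. The bound holds because the diffusion semigroup $P_s$ contracts Lipschitz constants by $e^{-(n-2)s}$.

We also use two other known facts.

**(C4)** Let an $L$-Lipschitz map be defined on an invariant set, be equivariant under a compact group acting orthogonally, and take values in an invariant closed convex set. Then it extends to the whole space with the same properties. To see this, apply Kirszbraun's theorem, average over the group, and project.

**(C5)** [14, Theorem 1] Let $X\in\mathbb R^D$ be centered and isotropic, with $|X|^2=D$ and $\mathbb E\langle X,e\rangle^4\le B$ for all unit $e$. With probability at least $1-1/D$, the sample covariance of $2D$ independent copies has norm at most $C(B)$.

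## 3. MODEL AND MAIN RESULTS

Fix $d\ge3$, $b\in(0,1]$, $\alpha>0$, $\sigma\ge0$ and a step function $\beta:[0,\alpha]\to[b,1]$. We consider
$$T_1=\sum_{i=1}^r\beta_i[x_i]+\sigma W,\qquad r/D\to\alpha,\qquad\beta_i=\beta(\alpha i/r).\tag{1}$$
The $x_i$ are uniform on $\mathbb S$, the entries of $W$ are $\mathcal N(0,1/n)$, and all are independent. We write $\xi=(x_1,\dots,x_r,W)$.

**Tensor deflation:** As in [7], each step subtracts a locally best rank-one approximation:
$$u_k=\operatorname*{arg\,max}_{u\in\mathcal C(x_k)}T_k(u),\qquad\lambda_k=T_k(u_k),\qquad T_{k+1}=T_k-\lambda_k[u_k].\tag{2}$$
The cap only specifies which local maximizer is taken. For equal weights, Section 3.6 gives an equivalent rule that does not use the $x_i$.

**Definition 3.1.** For $\gamma>0$ and small $v/\gamma^2\ge0$, let $q=q(\gamma,v)$ be the root near $0$ of $q(1-q)^{d-2}=v/\gamma^2$, and let
$$\Lambda_*(\gamma,v)=\gamma(1-q)^{d/2-1}\big(1+(d-1)q\big).$$

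These are the rank-one formulas for weight $\gamma$ and Gaussian noise of variance $v/n$ (compare [4]). The value $\Lambda_*$ is the local maximum of $s\mapsto\gamma(1-s^2)^{d/2}+d\sqrt v\,s$, attained at $s=\sqrt q$. Hence
$$\partial_\gamma\Lambda_*=(1-q)^{d/2},\qquad2\Lambda_*\,\partial_v\Lambda_*=d\big(1+(d-1)q\big).\tag{3}$$

**Theorem 3.2.** *There are $\rho,c_0>0$, depending only on $d$ and $b$, such that the following holds when $\alpha+\sigma^2\le c_0$. The system*
$$\boxed{\;v'=-\lambda^2,\qquad\kappa'=-d\big(1+(d-1)q\big)\kappa,\qquad v(0)=\sigma^2+\int_0^\alpha\beta^2,\qquad\kappa(0)=1,\;}\tag{4}$$
*where $q=q(\kappa\beta,v)$ and $\lambda=\Lambda_*(\kappa\beta,v)$, has a unique Lipschitz solution on $[0,\alpha]$. Almost surely, for large $n$, all $r$ maximizers in (2) are unique and interior to their caps. If $k/D\to t\in[0,\alpha)$ and $\beta$ is continuous at $t$, then almost surely, for every mode $\ell$,*
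$$\lambda_k\to\lambda(t),\qquad\langle x_k^\ell,u_k^\ell\rangle^2\to1-q(t),\qquad\frac{|T_k|^2}{D}\to v(t),\qquad T_k(x_k)\to\kappa(t)\beta(t).$$
*Moreover, $|T_{r+1}|^2/D\to v(\alpha)$ almost surely.*

**Corollary 3.3.** *Let $\hat q_k$ be the root near $0$ of $q/(1+(d-1)q)^2=|T_k|^2/(D\lambda_k^2)$, and let*
$$\hat\beta_k=\frac{\lambda_k\exp\big(\frac dD\sum_{j<k}(1+(d-1)\hat q_j)\big)}{(1-\hat q_k)^{d/2-1}(1+(d-1)\hat q_k)}.$$
*For $k$ as above, $1-\hat q_k$ and $\hat\beta_k$ are consistent estimators of $\langle x_k^\ell,u_k^\ell\rangle^2$ and $\beta_k$.*

*Proof.* Definition 3.1 gives $v/\lambda^2=q/(1+(d-1)q)^2$, so $\hat q_k\to q(t)$. By (4) and dominated convergence, the exponential tends to $1/\kappa(t)$ in probability. ∎

### 3.1. OUTLINE OF THE APPROACH

Section 3.2 shows that a deflation step is nonexpansive. Section 3.3 deduces that the whole procedure is Lipschitz and never breaks down. Section 3.4 solves the rank-one problem for Lipschitz noise independent of the spike. Section 3.5 reduces each step to that problem by resampling one component, in the spirit of the cavity method [15], and derives (4).

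We first choose $\rho$ small, then $c_0$ small, and put $\varepsilon=c_0^{1/4}$. In Sections 3.2 and 3.3, the constants $c,C,L$ depend only on $d$ and $b$.

### 3.2. ONE DEFLATION STEP

For $\beta\in[b,1]$, call $T$ *regular at* $(x,\beta)$ if $\|T\|\le2$ and $h(T-\beta[x],x)\le\varepsilon$.

**Lemma 3.4.** *Let $T$ be regular at $(x,\beta)$.*

*(a) $T$ has exactly one critical point $u$ in $\mathcal C(x)$, and it is the maximizer. With $\lambda=T(u)$ and $T^+=T-\lambda[u]$,*
$$|u-x|+|\lambda-\beta|+h(T^+,u)\le C\varepsilon.$$

*(b) If $T'$ is regular at $(x',\beta)$, then*
$$|T^+-T'^+|^2+c\big(|\lambda-\lambda'|^2+|u-u'|^2\big)\le|T-T'|^2+C|x-x'|^2.$$

*(c) The map $T\mapsto\lambda[u]$ continues smoothly near $T$, with derivative $Q=G_u^*KG_u$. Here $K=1\oplus(I-\Phi/\lambda)^{-1}$, and $\Phi$ has off-diagonal blocks $(T^+)^{\ell m}(u)$ and zero diagonal blocks. For all $f\in V$,*
$$|(I-Q)f|^2\le|f|^2-\tfrac34|G_uf|^2.\tag{5}$$

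*Proof.* (a) Let $E=T-\beta[x]$ and $\delta=|w-x|\le\rho$. Multilinear expansion gives $|E(w)-E(x)|\le C(\varepsilon\delta+\delta^3)$, while $\langle[x],[w]\rangle\le1-\delta^2/4$. Any maximizer $u$ therefore has $|u-x|\le C\varepsilon<\rho$, and the other two bounds follow.

Since $u$ is critical, $(T^+)^\ell(u)=0$ for all $\ell$. Expanding around $u$ gives
$$|T^+(w)|\le C\rho|w-u|^2\qquad\text{for }|w-u|\le3\rho,\tag{6}$$
and also $|(T^+)^\ell(w)|\le C\rho|w-u|$, with $C$ independent of $\rho$.

For $w\in\mathcal C(x)$, put $m_\ell=\langle u^\ell,w^\ell\rangle$. The derivative of $T$ at $w$ in the tangent direction $(u^\ell-m_\ell w^\ell)_\ell$ is at least
$$\lambda\sum_\ell(1-m_\ell^2)\prod_{o\ne\ell}m_o-C\rho|w-u|^2.$$
This is positive unless $w=u$.

(b) We have the identity
$$|T-T'|^2-|T^+-T'^+|^2=|\lambda[u]-\lambda'[u']|^2-2\lambda'T^+(u')-2\lambda T'^+(u).$$
If $|x-x'|\le\rho$, the first term on the right is at least $|\lambda-\lambda'|^2+\lambda\lambda'|u-u'|^2/2$, and (6) controls the others. If $|x-x'|>\rho$, the terms on the right are bounded, as are $|\lambda-\lambda'|$ and $|u-u'|$. They are then absorbed in $C|x-x'|^2$.

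(c) Differentiating $T^\ell(u)=\lambda u^\ell$ in the direction $f$ gives $(\dot\lambda,\lambda\dot u)=KG_uf$. Since $\|\Phi\|\le C\varepsilon$, the implicit function theorem applies. The matrix $K$ preserves the range of $G_u$ and has spectrum in $[1/2,3/2]$. Thus $2K-K^2\succeq\frac34I$, which gives (5). ∎

### 3.3. STABILITY OF THE WHOLE PROCEDURE

We need two bounds without logarithmic losses. The first handles the remaining components, and the second handles the accumulated errors.

**Lemma 3.5.** *Fix $I\subset\{1,\dots,r\}$, a mode $\ell$ and $\tau=\tau_n\in(0,1]$. W.o.p., every $p\in\mathbb S$ with $\max_{i\in I}|\langle x_i^\ell,p^\ell\rangle|\le\tau$ satisfies*
$$\Big|\sum_{i\in I}\beta_i\langle[x_i],[p]\rangle\Big|\le\tau+(d+1)\sqrt\alpha.$$

*Proof.* Take $\ell=1$ and $\nu=\lceil\log^2n\rceil$. Let $X$ have $r$ independent columns uniform on $S^{n-1}$, and let $g$ be standard Gaussian in $\mathbb R^r$. For bounded $\mathcal T\subset\mathbb R^r$,
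$$\Big\|\sup_{c\in\mathcal T}|Xc|\Big\|_{L^\nu}\le(1+o(1))\Big(\sup_{\mathcal T}|c|+n^{-1/2}\,\mathbb E\sup_{\mathcal T}\langle g,c\rangle\Big).\tag{7}$$
For the mean and Gaussian columns, this is the Chevet–Gordon inequality [16]. Jensen's inequality transfers it to spherical columns, and (C1) gives the $L^\nu$ bound.

For $w\in\mathbb R^r$, let $c_m(p)=(w_i\prod_{o\le m}\langle x_i^o,p^o\rangle)_i$. Let $A_m(w)$ and $B_m(w)$ be the $L^\nu$ norms of $\sup_p|c_m(p)|$ and $\sup_p|\sum_ic_m(p)_i|$. Condition on the first $m-1$ modes, and apply (7) to $\{c_{m-1}(p)\circ z:|z|\le1\}$ and to $\{c_{m-1}(p)\}$, where $\circ$ is the entrywise product. Up to factors $1+o(1)$,
$$A_m(w)\le|w|_\infty+n^{-1/2}\|A_{m-1}(w\circ g)\|_{L^\nu},$$
$$B_m(w)\le A_{m-1}(w)+n^{-1/2}\|B_{m-1}(w\circ g)\|_{L^\nu}.$$
The $L^\nu$ norms of $|w\circ g|_\infty$ and $|w\circ g|$ are at most $C\sqrt\nu|w|_\infty$ and $|w|+C\sqrt\nu|w|_\infty$. Starting from $A_0=|w|$ and $B_1\le(1+o(1))|w|$, induction gives, again up to factors $1+o(1)$,
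$$A_m(w)\le|w|_\infty+n^{-m/2}|w|,\qquad B_m(w)\le|w|_\infty+mn^{-(m-1)/2}|w|.$$

Now take $w_i=\beta_i1_{i\in I}$, and repeat the steps for $A_{d-1}$ and $B_d$ with the constraint on $p^1$. Since $d-2\ge1$, the radius $|w|_\infty$ is replaced by $\tau$. The resulting $L^\nu$ bound is $\tau+d\sqrt\alpha+o(1)$. Markov's inequality concludes. ∎

**Lemma 3.6.** *Let $(a_j^\ell)_{j\le r,\ell\le d}$ be an $L$-Lipschitz function of $\xi$ with centered coordinates. Suppose that $F=\sum_j\prod_\ell a_j^\ell$ has a symmetric law. For every $A$ and large $n$, with probability at least $1-e^{-An}$,*
$$|F|\le C(d,L,A)\Big(\sqrt\alpha+\min_\ell\max_j|a_j^\ell|\Big).$$

*Proof.* Let $\mathcal A$ be the event that $F\le0$, $|a|_\infty\le\eta$, and $\sum_j\prod_{o\ne\ell}(a_j^o)^2\le C\alpha$ for all $\ell$. By (C1) and the inequalities of Hölder and Markov, $\mathbb P(\mathcal A)\ge1/4$. So, with probability at least $1-e^{-An}/2$, we have $a=a^\circ+z$, where $a^\circ$ is a value taken on $\mathcal A$ and $|z|\le C$.

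Expand $F$ in $z$. The term without $z$ is nonpositive. Terms with one factor $z$ are at most $C\sqrt\alpha$, by Cauchy–Schwarz. Terms with at least two factors $z$ and at least one factor $a^\circ$ are at most $C\eta$. Since $d\ge3$, the last term is at most $C|z^\ell|_\infty\le C(|a^\ell|_\infty+\eta)$ for every $\ell$. The same argument applies to $-F$. ∎

Let $\Omega_0$ be the event that $\|T_1\|\le2$ and $\sum_i|G_{x_i}f|^2\le C|f|^2$ for all $f$. The first condition holds w.o.p. by Lemma 3.5 and the standard bound $\|W\|\le C$. The second follows from (C5), applied to $\sqrt D\bigotimes_{o\ne\ell}x_i^o$ with $B=3^{d-1}$. Thus $\mathbb P(\Omega_0)=1-O(n^{-2})$. Define
$$\Omega_k=\Omega_{k-1}\cap\{T_k\text{ is regular at }(x_i,\beta_i)\text{ for all }i\ge k\}.$$

**Proposition 3.7.** *On $\Omega_{k-1}$, each $T_j$ with $j\le k$, and the whole array $(\lambda_j,u_j)_{j<k}$, are $L$-Lipschitz functions of $\xi$. With probability $1-O(n^{-2})$, the event $\Omega_r$ holds and*
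$$\Big\|T_k-\sum_{i\ge k}\beta_i[x_i]\Big\|\le C\varepsilon\qquad\text{for all }k.\tag{8}$$

*Proof. Lipschitz bound.* Take $\xi,\xi'\in\Omega_0$ and $\Delta=T_1-T_1'$. Since $\|\Delta\|\le4$,
$$|\Delta(x_i)-\Delta(x_i')|\le C|G_{x_i}\Delta|\,|x_i-x_i'|+C|x_i-x_i'|^2.$$
Inserting (1) into $\langle\Delta,T_1-T_1'\rangle$ gives $|\Delta|^2\le C|\Delta||\xi-\xi'|+C|\xi-\xi'|^2$. So $T_1$ is Lipschitz on $\Omega_0$. Summing Lemma 3.4(b) over the steps proves the first claim.

*Symmetries.* The set $\Omega_{k-1}$ is invariant, and these maps are equivariant, under:

- the group $O(n)^d$;
- changing the signs of two vectors of some $x_i$, which changes the same signs of $u_i$ if $i<k$ and fixes the other outputs;
- permuting indices $i\ge k$ of equal weight, which fixes all outputs.

By (C4), we extend the maps to all $\xi$, keeping these symmetries and the bounds $\|T_j\|\le4$, $|u_j^\ell|\le1$ and $0\le\lambda_j\le2$. Whenever step $k$ is studied, the symbols refer to these extensions.

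*Induction.* By telescoping, $E_k=\sum_{j<k}(\beta_j[x_j]-\lambda_j[u_j])$ is a sum of $d+1$ tensors of the form $\sum_jy_j^1\otimes\cdots\otimes y_j^d$. Each array $(y_j^\ell)$ is $C$-Lipschitz and equivariant. On $\Omega_{k-1}$, each has a mode $\ell$ with $\max_j|y_j^\ell|\le C\varepsilon$.

Apply Lemma 3.6 to $a_j^\ell=\langle y_j^\ell,p^\ell\rangle$, with each $p^\ell$ in a $1/(2d)$-net of the sphere. Its hypotheses follow by acting with $-I$ on one mode. A union bound gives $\|E_k\|\le C\varepsilon$ w.o.p. on $\Omega_{k-1}$.

Next fix $i\ge k$ and two modes $\ell,m$. Condition on the vectors $x_i^o$ with $o\notin\{\ell,m\}$, set $p^o=x_i^o$, and use nets in the modes $\ell,m$. The conditional mean of $a_j^o$ is constant by rotation invariance. It is zero because flipping $x_i^o$ and $x_i^\ell$ changes the sign of $a_j^o$. The other hypotheses follow by acting with $-I$ on mode $\ell$ or $m$. Since $\max_j|a_j^o|\le\eta$ w.o.p., Lemma 3.6 now gives $h(E_k,x_i)\le C\sqrt\alpha$.

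Finally apply Lemma 3.5 with $I=\{k,\dots,r\}$ and $\tau=1$, then with $I\setminus\{i\}$ and $\tau=\eta$. W.o.p. on $\Omega_{k-1}$, we obtain (8) at step $k$ and
$$\|T_k\|\le1+C\varepsilon\le2,\qquad h(T_k-\beta_i[x_i],x_i)\le C\sqrt{c_0}\le\varepsilon.$$
The failure probabilities are uniform in $k$, so a union bound concludes. ∎

### 3.4. UNIVERSALITY OF THE RANK-ONE PROBLEM

**Theorem 3.8.** *There is $\varepsilon_1=\varepsilon_1(d,b)>0$ with the following property. Let $R(\xi)\in V$ be $O(n)^d$-equivariant and $L$-Lipschitz, for any fixed $L$, with $\|R\|\le8$. Let $x$ be uniform on $\mathbb S$ and independent of $\xi$. Suppose that*
$$\mathbb E|R|^2/D\to v\le\varepsilon_1^2,\qquad\mathbb P\big(h(R,x)\le\varepsilon_1\big)\to1.$$
*Then $\Lambda(\gamma[x]+R,x)\to\Lambda_*(\gamma,v)$ in probability for every $\gamma\in[b/2,2]$.*

*Proof.* We interpolate between $R$ and a linear field, as in spin glass theory [15].

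*Step 1: a concave Hamiltonian.* On $\mathcal Y=\{y\in\mathbb R^{dn}:|y|\le\rho/2\}$, set $u^\ell=(x^\ell+y^\ell)/|x^\ell+y^\ell|$. Let $z\sim\mathcal N(0,I_{dn}/n)$ be independent of the rest. For $s\in[0,1]$, define
$$H_s(y)=\gamma\langle[x],[u]\rangle-\sum_\ell\langle x^\ell,y^\ell\rangle^2+\sqrt s\,R(u)+\sqrt{(1-s)v}\,\langle z,u\rangle.$$
Let $\mathcal G_R=\{(x,z):h(R,x)\le2\varepsilon_1,\ |z|\le2\sqrt d\}$. By (C1) and Markov's inequality, outside an exponentially unlikely set of $\xi$, the complement of $\mathcal G_R$ has exponentially small probability.

On $\mathcal G_R$, the Hessian of $H_s$ at $0$ is at most $(-b/2+C\varepsilon_1)I$, and its third derivatives are bounded by $C(d)$. For small $\rho$ and $\varepsilon_1$, the Hessian is therefore at most $-(b/4)I$ throughout $\mathcal Y$.

As in Lemma 3.4(a), the maximizer defining $\Lambda(\gamma[x]+R,x)$ lies within $C\varepsilon_1$ of $x$. It is thus represented by some $y\in\mathcal Y$ with $y^\ell\perp x^\ell$, and $\max H_1=\Lambda(\gamma[x]+R,x)$ on $\mathcal G_R$.

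Since $|z^\ell|\to1$ and $\langle z^\ell,x^\ell\rangle\to0$, the quantity $\max H_0$ converges to the maximum near $0$ of
$$\gamma\prod_\ell(1-s_\ell^2)^{1/2}+\sqrt v\sum_\ell s_\ell.$$
This function is strictly concave there and stationary at $s_\ell=\sqrt q$. Its maximum is $\Lambda_*(\gamma,v)$.

Fix $\theta\ge2$. Let $F_s$ be $(n\theta)^{-1}$ times the logarithm of the average of $e^{n\theta H_s}$ over $\mathcal Y$, and let $\mu$ be the associated Gibbs measure. Shrinking $\mathcal Y$ by a factor $\theta$ toward the maximizer shows that $|F_s-\max H_s|\le C\log\theta/\theta$ on $\mathcal G_R$. The complement of $\mathcal G_R$ contributes negligibly to expectations, and $\Lambda$ concentrates by (C1). It therefore suffices to prove, uniformly in $s$, that
$$\Big|\frac d{ds}\mathbb EF_s\Big|\le\frac C\theta+o(1).\tag{9}$$

*Step 2: overlaps.* On $\mathcal G_R$, the measure $\mu$ is $(n\theta b/4)$-strongly log-concave on a convex set. Its Lipschitz functions are thus sub-Gaussian at scale $C(n\theta)^{-1/2}$, and two independent samples satisfy
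$$\mathbb E_{\mu\otimes\mu}|u-u'|^4\le C/\theta^2.\tag{10}$$
By the transport and log-Sobolev inequalities [12], two such measures are at Wasserstein distance at most $C\sup|\nabla H-\nabla H'|$.

Hence, for fixed $R$ and a unit vector $p$, the mean $\mathbb E_\mu\langle u^\ell,p\rangle$ is a $C$-Lipschitz function of $(x,z)\in\mathcal G_R$. It is odd under changing the signs of $x^\ell,z^\ell,x^m,z^m$, for $m\ne\ell$. By (C4) and (C1), its absolute value is at most $\eta$ w.o.p.

Now draw $u,u'$ with the same $R$ but independent copies of $(x,z)$. Taking $p=u'^\ell$ gives $|\langle u^\ell,u'^\ell\rangle|\le2\eta$ w.o.p., so
$$\mathbb E|\langle[u],[u']\rangle|^3\le C\eta^{3d}.\tag{11}$$

*Step 3: the derivative.* Let $\Gamma(R)=\mathbb E_{x,z}\operatorname{Cov}_\mu([u])$, a matrix acting on $V$. Equivariance makes $R$ centered. By (C3) and Gaussian integration by parts,
$$\frac d{ds}\mathbb EF_s=\frac\theta2\,\mathbb E\big[\langle\Sigma,\Gamma\rangle-v\operatorname{tr}\operatorname{Cov}_\mu(u)\big].$$
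Equivariance also gives $\mathbb E\Sigma=(v+o(1))I$.

The derivative of $\Gamma$ in $R$ is $n\theta\sqrt s$ times the average over $(x,z)$ of the third central moment of $[u]$. By Jensen's inequality and (11),
$$\mathbb E|\nabla_R\Gamma|^2\le64n^2\theta^2\,\mathbb E|\langle[u],[u']\rangle|^3\le Cn^2\theta^2\eta^{3d}.$$
Using (C2) and $|\Sigma|\le2L^2n^{d/2}$, we obtain
$$|\mathbb E\langle\Sigma,\Gamma-\mathbb E\Gamma\rangle|\le C\theta\,n^{(d+1)/2}\eta^{3d/2}=C\theta\,n^{(2-d)/4}(\log n)^{3d/2}.$$
This tends to $0$ because $d\ge3$. So $\mathbb E\langle\Sigma,\Gamma\rangle=v\,\mathbb E\operatorname{tr}\operatorname{Cov}_\mu([u])+o(1)$. Finally,
$$\operatorname{tr}\operatorname{Cov}_\mu([u])-\operatorname{tr}\operatorname{Cov}_\mu(u)=\mathbb E_{\mu\otimes\mu}\Big[1-\prod_\ell\langle u^\ell,u'^\ell\rangle-\sum_\ell\big(1-\langle u^\ell,u'^\ell\rangle\big)\Big].$$
The bracket is $O(|u-u'|^4)$, so (10) proves (9). ∎

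### 3.5. RESAMPLING A COMPONENT AND CLOSING THE EQUATIONS

From now on, constants may also depend on $\alpha$, $\beta$ and $t$. We first show that the estimated tangent spaces overlap little.

**Lemma 3.9.** *With probability tending to one, $\sum_{j<k}|G_{u_j}f|^2\le(\log n)^C|f|^2$ for all $f\in V$.*

*Proof.* For a set $I$ of $p\le d-1$ modes, write $S_c=\sum_jc_j\bigotimes_{\ell\in I}u_j^\ell$. Let $A_p=(\log n)^{2dp}$. We claim that, with probability tending to one, for all $I$ and $m\le r$,
$$|S_c|\le A_p\sqrt{m(1+m/n^p)}\quad\text{for all }c\in\{0,\pm1\}^{k-1}\text{ with at most }m\text{ nonzero entries}.\tag{12}$$

Suppose that (12) holds for $I$ and all $m$. Sort any real $m$-sparse vector $c$ by magnitude, cut it into dyadic blocks, and use convexity on each block. This gives
$$|S_c|\le CA_p\log n\,\sqrt{1+m/n^p}\;|c|.\tag{13}$$
The same bound then holds for vector coefficients $c_j$. For $p=d-1$, its dual form is the lemma.

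We prove (12) by induction on $p$, then on $m$. The case $p=0$ is trivial. Let $\mathcal B$ be the event that all earlier cases hold, so that inductively $\mathbb P(\mathcal B)\ge3/4$.

Fix $c$. Flipping $x_j$ in one mode of $I$ and one mode outside $I$ shows that $\mathbb E|S_c|^2\le m$. So $\mathcal A=\mathcal B\cap\{|S_c|\le2\sqrt m\}$ has probability at least $1/2$. By (C1), with probability at least $1-2n^{-5dm}$, we have $u_j=u_j^\circ+z_j$, where $u^\circ$ is a value taken on $\mathcal A$ and
$$\sum_j|z_j|^2\le C_1m\log n/n.$$

At most $m/100$ indices have $|z_j|^2>100C_1\log n/n$. On $\mathcal B$, their contributions to $S_c$ and to $S_c^\circ$ are each at most a tenth of the bound in (12). For the other indices, expand in $z$. By (13), a term with $z$ in $l\ge1$ modes is at most
$$CA_{p-l}\log n\,\sqrt{1+m/n^{p-l}}\,\sqrt m\,(\log n/n)^{l/2}.$$
Both this and $|S_c^\circ|\le2\sqrt m$ are negligible compared with the bound in (12). There are at most $n^{dm}$ choices of $c$, so the total failure probability tends to $0$. ∎

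Let $k$ be as in Theorem 3.2. Then at least $cD$ indices $i\ge k$ have weight $\beta_k$. Let $\xi'$ be $\xi$ with $x_k$ replaced by an independent copy $x_k'$, and mark functions of $\xi'$ by primes. Set
$$\gamma_n=\mathbb E\,T_k(x_k),\qquad R=T_k'-\gamma_n[x_k'].$$
The tensor $R$ is independent of $x_k$.

**Proposition 3.10.** *The tensor $\Xi=T_k-\gamma_n[x_k]-R$ satisfies $\|\Xi\|\to0$ in probability.*

*Proof. Step 1: each earlier step changes little.* For $j<k$, let $M_j^{\ell m}=T_{j+1}^{\ell m}(u_j)$, $\delta_j=|u_j-u_j'|$, and
$$\omega_j=\delta_j+|\lambda_j-\lambda_j'|+\sum_{\ell\ne m}\|M_j^{\ell m}-M_j'^{\,\ell m}\|.$$
The derivative of $M_j^{\ell m}$ has two parts. The part coming from $T_{j+1}$ has rank at most $n^2$ and norm at most $L$. The part coming from $u_j$ has rank at most $dn$ and norm at most $C\sqrt n$. Hence $|\nabla M_j^{\ell m}|^2\le Cn^2$, and the same bound holds for $u_j$ and $\lambda_j$.

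By permutation symmetry, $x_k$ accounts for at most a fraction $1/(cD)$ of these expected squared gradients. Applying (C2) in $x_k$ gives $\mathbb E\omega_j^2\le Cn/D\le C/n$. Since $\omega_j$ is $C$-Lipschitz, $\max_j\omega_j\le2\eta$ w.o.p. Proposition 3.7 also gives $\sum_j\delta_j^2\le C$.

For distinct $i,j<k$, the overlap $\langle u_i^\ell,u_j^\ell\rangle$ is Lipschitz, and it is centered by sign symmetry. So its absolute value is at most $\eta$ w.o.p. In Step 2, we work on the event that these bounds, Lemma 3.9 and $\Omega_{k-1}$ hold for both inputs.

*Step 2: the Jacobian changes little.* Let $J=(I-Q_{k-1})\cdots(I-Q_1)$. We show that $\|J-J'\|=o(1)$. For unit $f,f'\in V$, put
$$f_j=(I-Q_{j+1})\cdots(I-Q_{k-1})f,\qquad f_j'=(I-Q'_{j-1})\cdots(I-Q_1')f'.$$
Then $\langle f,(J-J')f'\rangle=\sum_j\langle f_j,(Q_j'-Q_j)f_j'\rangle$.

Let $g_j=|G_{u_j}f_j|$ and $h_j=h(f_j,u_j)$, and define $g_j',h_j'$ likewise. By (5), both $\sum g_j^2$ and $\sum g_j'^2$ are at most $4/3$. Also $\|K_j-K_j'\|\le C\omega_j$. Multilinear expansion gives $|(G_{u_j}-G_{u_j'})f_j|\le C\delta_j(h_j+\delta_j)$, and similarly for $f_j'$. Therefore
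$$|\langle f_j,(Q_j'-Q_j)f_j'\rangle|\le C\big[\omega_jg_jg_j'+g_j\delta_j(h_j'+\delta_j)+g_j'\delta_j(h_j+\delta_j)\big].$$
By Cauchy–Schwarz, it remains to show that $\sum\delta_j^2h_j^2=o(1)$ uniformly in $f$. The primed sum is treated in the same way.

Fix $\zeta\in(0,1)$. Lemma 3.9 gives $|f_i-f_j|^2\le(\log n)^C\sum_{i<l\le j}g_l^2$. We can thus split the indices into at most $(\log n)^C\zeta^{-2}$ intervals, on each of which $f_j$ stays within $\zeta/2$ of one tensor $f_*$ with $|f_*|\le1$.

Suppose that $N$ indices satisfy $\|f_*^{\ell m}(u_j)\|>\zeta/2$. They give $N$ unit rank-one tensors whose pairwise inner products are at most $\eta$, and whose inner products with $f_*$ exceed $\zeta/2$. So $N\zeta/2\le(N+N^2\eta)^{1/2}$, which forces $N\le8\zeta^{-2}$ for large $n$. Hence at most $(\log n)^C\zeta^{-4}$ indices have $h_j>\zeta$, and
$$\sum_j\delta_j^2h_j^2\le C\zeta^2+4\eta^2(\log n)^C\zeta^{-4}.$$
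Let $n\to\infty$, then $\zeta\to0$.

*Step 3: the remainder has no spike.* Condition on $x_k,x_k'$, and let $\nabla$ act on the other variables. The stabilizer of $x_k$ fixes only the multiples of $[x_k]$, so $\mathbb E[T_k\mid x_k]=\gamma_n[x_k]$. Thus $\Xi$ is conditionally centered. It also satisfies $|\Xi|\le C$ and $\|\nabla\Xi\|\le2L$.

Lipschitz maps that agree on a set have the same derivative almost everywhere on it. So $\nabla T_k=J\nabla T_1$ almost everywhere on $\Omega_{k-1}$. The map $\nabla T_1$ is bounded there, and it is the same for both inputs. Step 2 therefore gives $\mathbb E\|\nabla\Xi\|^2\to0$.

Let $\Xi_\ell$ be the $n\times D$ unfolding along mode $\ell$, and let $P=\Xi_\ell\Xi_\ell^\top$. Then $|\nabla P|^2\le4n|\Xi|^2\|\nabla\Xi\|^2$. By (C2), $P$ differs from its conditional mean by $o(1)$ in probability. On the orthogonal complement of $\operatorname{span}(x_k^\ell,x_k'^\ell)$, that mean is a multiple of the identity with bounded trace, so it has norm $O(1/n)$.

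Up to $o(1)$ in spectral norm, $\Xi$ therefore equals its projection onto $\bigotimes_\ell\operatorname{span}(x_k^\ell,x_k'^\ell)$. The $2^d$ coordinates of this projection are centered, with variance $O(1/n)$ by (C2). ∎

**Proof of Theorem 3.2.** The maximizers are unique and interior by Proposition 3.7, Lemma 3.4 and the Borel–Cantelli lemma.

*One step.* Pass to a subsequence on which $\gamma_n\to\gamma$ and $\mathbb E|T_k|^2/D\to v$. Regularity gives $|\gamma-\beta(t)|\le\varepsilon$. Since $|T_j|$ decreases on $\Omega_r$, we have $v\le c_0$. Proposition 3.10 gives $h(R,x_k)\le3\varepsilon$ with probability tending to one. So Theorem 3.8 applies to $R$. Together with Proposition 3.10, it gives, for small fixed $\zeta$,
$$\Lambda(T_k+\zeta[x_k],x_k)\to\Lambda_*(\gamma+\zeta,v)\quad\text{in probability}.$$
At $\zeta=0$, this identifies the limit of $\lambda_k$.

The left side is at least $\lambda_k+\zeta\langle[x_k],[u_k]\rangle$. Letting $\zeta\to0$ from both sides and using (3) gives $\langle[x_k],[u_k]\rangle\to(1-q)^{d/2}$. The $d$ alignments are positive and identically distributed, and they concentrate by Proposition 3.7. So each tends to $\sqrt{1-q}$.

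Next let $S\subset\{k+1,\dots,r\}$ and $N_S=\sum_{i\in S}[x_i]$. The argument used for $T_1$ shows that, with probability tending to one, $N_S$ agrees with an equivariant Lipschitz function of $(x_i)_{i\in S}$ of spectral norm at most $2$. We use that function in expectations. Lemma 3.5 gives $h(N_S,x_k)\le\varepsilon$ with probability tending to one.

Along a further subsequence, $\mathbb E\langle T_k,N_S\rangle/D\to\chi$ and $\mathbb E|N_S|^2/D\to w$. Theorem 3.8, applied to $R+\zeta N_S$, gives
$$\Lambda(T_k+\zeta N_S,x_k)\to\Lambda_*(\gamma,v+2\zeta\chi+\zeta^2w).$$
Differentiating as before and using (3), we get
$$\lambda_kN_S(u_k)\to d\big(1+(d-1)q\big)\chi\quad\text{in probability}.\tag{14}$$

*Summing the steps.* For each block of equal weights and each small rational $a>0$, let $S$ consist of the last $\lfloor aD\rfloor$ indices of the block, and let $\beta_S$ be their weight. For the original process, set
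$$X_k=\frac{|T_k|^2}D,\qquad Y_k^S=\frac{\langle T_k,N_S\rangle}{\beta_S|S|}.$$
Then, exactly,
$$X_{k+1}-X_k=-\frac{\lambda_k^2}D,\qquad Y_{k+1}^S-Y_k^S=-\frac{\lambda_kN_S(u_k)}{\beta_S|S|}.\tag{15}$$
Second moments show that $X_1\to v(0)$ and $Y_1^S\to1$ in probability.

On $\Omega_r\cap\{\|N_S\|\le2\}$, these variables are bounded and their increments are $O(1/D)$. Along a diagonal subsequence, their expectations on this event therefore converge uniformly, as functions of $k/D$, to Lipschitz functions $v$ and $\kappa^S$.

If $S$ lies after $k$ in the same block, permutation symmetry gives $\gamma_n\to\gamma(t):=\beta(t)\kappa^S(t)$. By the one-step limits, (15) and dominated convergence, almost everywhere,
$$v'=-\Lambda_*(\gamma,v)^2,\qquad(\kappa^S)'=-d\big(1+(d-1)q(\gamma,v)\big)\kappa^S.$$
The second equation holds for every $S$, up to the time at which $S$ begins.

All the $\kappa^S$ thus solve the same linear equation with initial value $1$. They are restrictions of a single function $\kappa$, and $(v,\kappa)$ solves (4). The right side of (4) is locally Lipschitz in $(v,\kappa)$, so the solution is unique and the full sequence converges.

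Finally, each quantity in the theorem is Lipschitz on $\Omega_r$, and $\mathbb P(\Omega_r^c)=O(n^{-2})$. By (C4), (C1) and Borel–Cantelli, the limits hold almost surely. ∎

### 3.6. PARTICULAR CASE OF EQUAL WEIGHTS

Let $\beta\equiv1$. Fix a small $\theta_0=\theta_0(d)>0$, and decrease $c_0$ if necessary. *Deflation with random tie-breaking* chooses $u_k$ uniformly among the local maximizers of $T_k$ of value at least $1-\theta_0$. This rule uses only the tensor.

**Corollary 3.11.** *With probability $1-O(n^{-2})$, this procedure coincides, up to signs, with (2) run in an independent uniform order, and $\lambda_k\ge\|T_k\|-2\eta$ for all $k\le r$. Theorem 3.2 applies to it, with*
$$(\log\lambda)'=-\tfrac d2\big(3+(d-3)q\big).$$
*For $d=3$, the solution is explicit: $q(0)(1-q(0))=\alpha+\sigma^2$, and*
$$\boxed{\;\lambda(t)=\lambda(0)\,e^{-9t/2},\qquad\frac{(1+2q(t))^2}{(1-q(t))(1-4q(t))}\,e^{9t}\ \text{ is constant.}\;}$$

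*Proof.* Consider (2), and suppose that $T_k(p)\ge1-\theta_0$. Use (8) and Lemma 3.5 with $\tau=1-2\theta_0$. For each $\ell$, there is then $i_\ell\ge k$ such that $p^\ell$ is within $2\sqrt{\theta_0}$ of $\pm x_{i_\ell}^\ell$.

Suppose that the $i_\ell$ are not all equal. W.o.p., the value of $\sum_{i\ge k}[x_i]$ at every such tuple $(x_{i_1}^1,\dots,x_{i_d}^d)$ is $o(1)$. Indeed, at most $d$ terms are $O(\eta)$. The others are conditionally independent, symmetric and w.o.p. at most $\eta^d$ in size, so Hoeffding's inequality applies, with $r\eta^{2d}=O(n^{-1}\log^{2d}n)$. This gives $T_k(p)\le C(\sqrt{\theta_0}+\varepsilon)$, a contradiction.

So, up to an even number of sign changes, $p$ lies in a cap $\mathcal C(x_i)$ with $i\ge k$. By Lemma 3.4(a), there is exactly one eligible rank-one term per remaining component. A uniform choice among them can therefore be coupled with an independent uniform order.

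It also follows that $\|T_k\|=\max_{i\ge k}\Lambda(T_k,x_i)$. For the extension of $T_k$, these variables are Lipschitz and have equal means. By (C1), they differ by at most $2\eta$ w.o.p.

The equation for $\lambda$ follows from (3) and (4). For $d=3$, differentiating $q(1-q)=v/\kappa^2$ gives
$$(1-2q)q'=-(1-q)(1+2q)(1-4q),$$
which integrates to the stated formula. ∎

For $d=3$, the last equation shows that later components are recovered more accurately than earlier ones, although their estimated weights decay. Without noise, expanding (4) gives $v(\alpha)=d\alpha^2/2+O(\alpha^3)$. A full pass therefore leaves a fraction $d\alpha/2+O(\alpha^2)$ of the energy unexplained.

## 4. CONCLUSION AND DISCUSSION

At ranks proportional to $n^{d-1}$, the cumulative effect of Hotelling deflation reduces to two scalars, an effective noise variance and a shrinkage factor. Both can be read from the output, so the bias of the estimated weights can be removed.

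The result has three limitations. First, the constant $c_0$ is not sharp, and we do not determine where (4) stops being valid. Second, with equal weights each step is within $2\eta$ of the best rank-one value, but we do not treat the data-dependent order produced by exact global maximization. Third, like [7], the theorem describes the maximizers without providing an efficient way to find them. Unequal dimensions, and correlations of order one between extensively many components, also remain open.
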